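# The Cost of Keeping Horn Revisions Small

Claude

*Autonomous unpublished manuscript*

## Abstract

A revision algorithm starts from an initial theory and uses queries to identify a target that lies $d$ edits away. We say that it has *stretch* $\alpha$ if each of its hypotheses is at most $\alpha d$ edits from the initial theory. We study the cost of small stretch for acyclic Horn formulas with $m$ clauses and $n$ variables, using membership and equivalence queries. An edit deletes a clause, deletes a literal, or adds a variable to a body.

Stretch 1 is attainable with $\mathrm{poly}(m,d,\log n)$ queries for definite acyclic formulas, and for depth-1 formulas whose bodies contain no head of the initial theory. At depth 2 it can require $(m/d-1/2)^{d/2}$ queries. The same lower bound holds for all algorithms with one-sided hypotheses, so the method of Goldsmith and Sloan for depth 1 does not extend to depth 2.

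For fixed $0<\varepsilon<1$, stretch $1+\varepsilon$ can require $\Omega((m/\log m)^{\lceil 1/\varepsilon\rceil-1})$ queries at depth 3, while $O(d^3m^{\lceil 1/\varepsilon\rceil+2}\log(mn))$ queries suffice at every depth. The upper bounds count queries only. We show that attaining them in polynomial time would give an approximation scheme for feedback arc set.

**Keywords:** theory revision, acyclic Horn formulas, query learning, lower bounds, certificates

## 1. Introduction

The difficulty of a learning problem often depends on how large the learner's hypotheses may be. In theory revision the natural measure of size is the amount of change. The learner receives a roughly correct theory, such as a rule base written by an expert, and should repair it without rewriting the parts that were right. A revision algorithm is called efficient if its number of queries is polynomial in the number $d$ of necessary edits, the number $m$ of clauses, and the logarithm of the number $n$ of variables.

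Goldsmith et al. (2004) revised Horn formulas efficiently when all edits are deletions. Goldsmith and Sloan (2005) allowed additions as well, for depth-1 acyclic formulas and for definite formulas with unique heads. Their depth-1 algorithm makes $O(dm^3\log n)$ queries. They asked whether its techniques extend to depth 2 and beyond, and how the complexity depends on the depth.

We show that the answer depends on how close to the initial theory the algorithm has to stay. If its hypotheses may use twice the necessary number of edits, one polynomial query bound covers all depths. If they may use only the necessary number, depth 2 already requires exponentially many queries. Between these extremes we determine the exponent of $m$ to within an additive constant, for every depth from 3 upward.

The closest earlier lower bound that we know for revising such formulas is that of Goldsmith et al. (2002). It is linear in $m$ and holds already for monotone DNF with one deletion. Tradeoffs between hypothesis size and the number of queries are known for learning DNF from scratch (e.g., Hellerstein et al., 2012). The closest relatives of our upper bound are the polynomial certificates for Horn formulas of Arias et al. (2006). Those control the number of clauses in a hypothesis, but not its distance from a given formula.

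### 1.1 Revision with Nearby Hypotheses

We use the membership and equivalence queries of Angluin (1988). Goldsmith and Sloan (2005, Section 1.1) describe two ways to answer an equivalence query in practice. One can put the hypothesis into service until it makes an error. Alternatively, one can test it on stored examples and accept it if it passes, the aim being a small change to the initial theory that fits those examples.

In both cases any hypothesis may turn out to be the last. A guarantee that the change is small must therefore cover every hypothesis, which is what stretch measures. Their own algorithms were not designed for such a guarantee. The depth-1 algorithm, for instance, first proposes the theory with every clause deleted.

That algorithm is *one-sided*: each hypothesis accepts all positive instances of the target. Our depth-2 example rules out efficient one-sided revision as well, whatever the form of the hypotheses.

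### 1.2 Classes of Horn Formulas Considered

#### 1.2.1 Depth 2 and Depth 3

At depth 2, an algorithm that has stretch 1 or is one-sided can be forced to make $(m/d-1/2)^{d/2}$ queries. For suitable $d$ this is $2^{m/5}$ (Theorem 5).

At depth 3, stretch $1+\varepsilon$ can require $\Omega((m/\log m)^{\lceil1/\varepsilon\rceil-1})$ queries for fixed $0<\varepsilon<1$, even when the target arises by additions alone (Theorem 8). Both constructions have $d,n\le m$, and neither uses a complexity assumption.

#### 1.2.2 Arbitrary Depth

Acyclic formulas of any depth can be revised with stretch $1+\varepsilon$, for $0<\varepsilon\le1$, using
$$O\big(d^3m^3(2m+1)^{\lceil1/\varepsilon\rceil-1}\log(mn)\big)$$
queries and unrestricted computation (Theorem 15). The hypotheses are acyclic and obey the same depth bound as the target class. Thus for $d,n\le m$ and any depth bound of at least 3, the optimal exponent of $m$ lies between $\lceil1/\varepsilon\rceil-1$ and $\lceil1/\varepsilon\rceil+5$.

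#### 1.2.3 Depth 1 and Definite Formulas

The same theorem gives stretch 1 with $O(d^3m^3\log(mn))$ queries in two cases. One is that of definite acyclic formulas. The other is the depth-1 setting used in the analysis of Goldsmith and Sloan, where no head of the initial formula occurs in a body of the target.

Running time is a separate obstacle. Unless $\mathrm P=\mathrm{NP}$, stretch below 1.36 is impossible in polynomial time, even for definite acyclic formulas with unique heads (Theorem 16).

### 1.3 Overview of the Rest of the Paper

Section 2 fixes the model. Sections 3 and 4 prove the query lower bounds, and Section 5 proves the upper bound. Section 6 treats running time, and Section 7 lists open questions.

## 2. Preliminaries

An *instance* is a subset of the set $X_n$ of variables, namely the set of those that are true. We write $x+v$ for $x\cup\{v\}$ and $x-v$ for $x\setminus\{v\}$.

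A *Horn clause* $B\to h$ has a *body* $B\subseteq X_n$ and a *head* $h$, which is either a variable outside $B$ or the constant $\mathbf F$. A clause with head $\mathbf F$ is *headless*. A clause with a variable head and an empty body is a *fact*. An instance $x$ *falsifies* $B\to h$ if $B\subseteq x$ and $h\notin x$.

A *Horn formula* is a conjunction of Horn clauses. Its *models*, or *positive* instances, are those that falsify no clause. It is *definite* if it has no headless clause, and it has *unique heads* if its heads are distinct.

The *graph* of a formula has an edge from each body variable of a clause to the head of that clause, with $\mathbf F$ counted as a vertex. The formula is *acyclic* if this graph is. Its *depth* is then the largest number of edges on a path.

The following facts are standard. The third is the accessibility property of convex geometries (Edelman and Jamison, 1985).

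**Proposition 1** *Let $g$ be an acyclic Horn formula whose variable heads lie in a set $H$.*

- **(P1)** *The intersection of two positive instances is positive.*
- **(P2)** *If $x$ is positive and $u\notin H$, then $x-u$ is positive.*
- **(P3)** *If $y\subsetneq x$ are both positive, then $x-u$ is positive for some $u\in x\setminus y$.*

**Proof** A clause falsified by $x\cap y$ is falsified by $x$ or by $y$, which gives (P1). If $x$ is positive, any clause falsified by $x-u$ has head $u$, which gives (P2). For (P3), let $u$ be the first member of $x\setminus y$ in a topological order. A clause falsified by $x-u$ would have head $u$ and body inside $y$, so $y$ would falsify it too. ∎

### 2.1 Revision

The initial formula is $\varphi=\bigwedge_{i=1}^m(B_i\to h_i)$, and $H$ denotes the set of its variable heads. An *edit* is one of the following:

- deleting a clause;
- deleting a variable from a body;
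- deleting a head, which makes the clause headless;
- adding a variable to a body.

These are the operators that Goldsmith and Sloan (2005, Section 2.1) specify for their algorithms. In particular, no new clauses or heads are created. A clause whose head is added to its own body is regarded as deleted.

A *$D$-revision* is a formula obtained from $\varphi$ by at most $D$ edits. Clauses keep their indices. A deleted clause has *cost* 1. A surviving clause $i$ with body $C$ has cost $|C\mathbin\triangle B_i|$, plus 1 if its head was deleted. A clause is *edited* if its cost is positive, and the cost of a revision is the sum of these costs.

Given a class of formulas, the *revision distance* $d$ is the least cost of a revision in the class that computes the target. In asymptotic bounds we assume $d\ge1$ and $n\ge2$.

A membership query returns the target's value on an instance. An equivalence query proposes a hypothesis, and returns either "correct" or an instance on which the hypothesis is wrong. Algorithms are deterministic and finish when they receive "correct."

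An algorithm has *stretch $\alpha$* if each of its hypotheses is a revision of cost at most $\alpha d$. Our lower bounds allow hypotheses outside the class, including cyclic ones. Our upper bounds keep hypotheses in the class and do not assume that $d$ is known.

### 2.2 An Adversary

Both lower bounds use a familiar adversary argument (Angluin, 1988, 1990). The adversary answers according to a *decoy* $f$, which the algorithm is unable to propose.

**Lemma 2** *Let $f$ be a Boolean function and $\mathcal G$ a finite family of targets. Suppose that on each instance at most a fraction $p$ of $\mathcal G$ disagrees with $f$. If an algorithm identifies every target in $\mathcal G$ without proposing a hypothesis equivalent to $f$, then it makes at least $1/p$ queries on one of them.*

**Proof** Answer membership queries according to $f$. Answer each equivalence query with an instance on which the hypothesis differs from $f$. Each answer is invalid for at most a fraction $p$ of $\mathcal G$. After fewer than $1/p$ queries, all the answers are therefore valid for some target, and none of them was "correct." ∎

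## 3. Depth-2 Acyclic Horn Formulas

The initial theory in this section excludes a certain pair of variables in $r$ redundant ways. The target needs $r$ new rules, and a cheapest way to obtain each of them uses up one of these ways. Together the edits leave a single gap, whose location depends on all $r$ choices. One further edit would close the gap wherever it lies. An algorithm that cannot afford that edit must search for it.

### 3.1 Construction and Analysis

Fix $r\ge1$ and $q\ge2$. A *block* has variables $a$, $b$, $c_i$ and $w_{ij}$, for $i\in[r]$ and $j\in[q]$. Its clauses are
$$a\wedge b\to w_{ij},\qquad c_i\wedge w_{ij}\to\mathbf F,\qquad w_{i1}\wedge\dots\wedge w_{iq}\to\mathbf F.\tag{1}$$
Let $\varphi$ consist of $s$ blocks on disjoint sets of variables. Then $m=sr(2q+1)$ and $n=s(rq+r+2)\le m$.

To revise a block according to a map $\pi:[r]\to[q]$, make the replacements
$$(a\wedge b\to w_{i,\pi(i)})\quad\text{becomes}\quad(c_i\wedge b\to w_{i,\pi(i)})\qquad(i\in[r]).$$
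The family $\mathcal G$ has one target for every choice of a map in each block. All of them are acyclic $2rs$-revisions of depth 2.

Call the following sets of each block *forbidden*:
$$\{a,b\},\qquad\{c_i,b\},\qquad\{c_i,w_{ij}\},\qquad\{w_{i1},\dots,w_{iq}\}.$$
No forbidden set contains another. The decoy $f$ accepts exactly the instances that contain no forbidden set.

**Lemma 3** *A block revised according to $\pi$ accepts every instance of its variables that contains no forbidden set. It accepts exactly one other instance, namely*
$$x_\pi=\{a,b\}\cup\{w_{ij}:j\ne\pi(i)\}.$$

**Proof** Every body of the revised block is forbidden, which proves the first statement. Inspection shows that $x_\pi$ is a model.

Now let $x$ be a model that contains a forbidden set. The headless clauses exclude the last two kinds of forbidden set. The clauses $c_i\wedge b\to w_{i,\pi(i)}$ and $c_i\wedge w_{i,\pi(i)}\to\mathbf F$ exclude $\{c_i,b\}$. So $x$ contains $a$ and $b$, and contains no $c_i$. It must contain every $w_{ij}$ with $j\ne\pi(i)$, and hence no $w_{i,\pi(i)}$. Thus $x=x_\pi$. ∎

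**Lemma 4** *Every revision of $\varphi$ that computes $f$ has cost at least $(2r+1)s$.*

**Proof** Let $\psi$ be such a revision. Each forbidden set falsifies a clause of $\psi$. The body of that clause, viewed as an instance, also falsifies it. Since proper subsets of a forbidden set are positive, each forbidden set is exactly the body of some clause of $\psi$.

Fix a block, and let $\psi'$ consist of the clauses of $\psi$ whose bodies lie within that block. No body is empty, so different blocks give disjoint sets of clauses. It suffices to show that $\psi'$ has cost at least $2r+1$.

For each $i$, choose a clause of $\psi'$ with body $\{c_i,b\}$. No initial body contains this set or is contained in it, so the chosen clause costs at least 2. Suppose that $\psi'$ costs only $2r$. Then the chosen clauses keep their heads. They come from the same block, since otherwise they would cost at least 4. All other clauses of $\psi'$ are unedited.

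The body of each headless clause in (1) must occur in $\psi'$, and it occurs only once in $\varphi$. So all the headless clauses of the block are unedited. The $i$th chosen clause therefore has the form $c_i\wedge b\to w_{i'j}$. Here $i'=i$, since otherwise the negative instance $\{c_i,b,w_{i'j}\}$ would satisfy $\psi$.

It follows that $\psi'$ is a subformula of the block revised according to some $\pi$. Then $x_\pi$, with all variables of the other blocks false, satisfies $\psi$. This contradicts $f(x_\pi)=0$. ∎

**Theorem 5** *Let $r,s\ge1$ and $q\ge2$. There is a depth-2 acyclic Horn formula with $m=sr(2q+1)$ clauses and at most $m$ variables that has the following property. Any revision algorithm that has stretch less than $1+1/(2r)$, or is one-sided, makes at least $q^r$ queries on some depth-2 acyclic target at distance at most $2rs$.*

*In particular, for $s=1$ and distance bound $d=2r$, the lower bound is $(m/d-1/2)^{d/2}$. If also $q=2$, it is $2^{m/5}$.*

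**Proof** By Lemma 3, every target accepts every positive instance of $f$. Let $x$ be negative for $f$, and fix a block in which it contains a forbidden set. A target accepts $x$ only if its map for that block is one particular map determined by $x$. So at most a fraction $q^{-r}$ of $\mathcal G$ disagrees with $f$ on $x$.

An algorithm with stretch less than $1+1/(2r)$ cannot propose $f$, by Lemma 4. Neither can a one-sided algorithm, because every target has a model that $f$ rejects. Lemma 2 completes the proof. ∎

Fixing $r$ and letting $q$ grow shows that, already at depth 2, stretch $1+\varepsilon$ admits no query bound of the form $C(\varepsilon)\cdot\mathrm{poly}(m,d,\log n)$.

### 3.2 An Example

Take $r=q=2$ and $s=1$. The initial formula has ten clauses, and each of the four targets is obtained by four edits. If $\pi(1)=1$ and $\pi(2)=2$, the definite clauses of the target are
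$$c_1\wedge b\to w_{11},\qquad a\wedge b\to w_{12},\qquad a\wedge b\to w_{21},\qquad c_2\wedge b\to w_{22}.$$
This target differs from $f$ only on $\{a,b,w_{12},w_{21}\}$.

A fifth edit, deleting the head $w_{12}$, produces a formula for $f$. Proposing that formula forces the oracle to return $x_\pi$, which reveals the target. With only four edits, each query can be answered so that it excludes at most one of the four targets.

## 4. Depth-3 Acyclic Horn Formulas

The previous construction spends two edits for each factor of about $m$ in the lower bound. With one more level, a single edit per factor is enough.

### 4.1 Construction and Analysis

Fix integers $\kappa>t\ge1$. Let $s$ be large, and let $W$ be a set of $N=ts$ variables.

We need maps $\gamma_1,\dots,\gamma_R:W\to[\kappa]$ such that every $\kappa$-subset of $W$ is mapped onto $[\kappa]$ by at least one of them. This is a perfect hash family (see Fredman and Komlós, 1984). A random map works for a given subset with probability $\kappa!/\kappa^\kappa>e^{-\kappa}$. By the union bound, $R=\lceil\kappa e^\kappa\ln N\rceil$ maps suffice.

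The remaining variables are $a_1,\dots,a_s$ and $u_{\ell i}$, for $\ell\in[R]$ and $i\in[\kappa]$. Let $\theta$ consist of the clauses
$$w\to u_{\ell,\gamma_\ell(w)}\quad(w\in W,\ \ell\in[R]),\qquad u_{\ell1}\wedge\dots\wedge u_{\ell\kappa}\to\mathbf F\quad(\ell\in[R]).$$
A subset of $W$ is contained in a model of $\theta$ if and only if it has fewer than $\kappa$ elements.

The initial formula $\varphi$ is $\theta$ together with the fact $w$ for each $w\in W$. For fixed $\kappa$ and large $s$, we have $m=\Theta(N\log N)$ and $n\le m$.

There is one target for each ordered partition $(T_1,\dots,T_s)$ of $W$ into sets of size $t$. It is obtained by changing each fact $w\in T_j$ into $a_j\to w$. This takes $N$ additions and gives an acyclic formula of depth 3. The decoy is
$$f=\theta\wedge\bigwedge_{j=1}^s(a_j\to\mathbf F).$$

**Lemma 6** *On each instance, at most a fraction $(\kappa/N)^t$ of the targets disagree with $f$.*

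**Proof** A disagreement on $x$ requires that $x$ satisfy $\theta$ and contain some $a_j$. Fix such a $j$. A target accepts $x$ only if $T_j\subseteq x\cap W$, and $|x\cap W|<\kappa$. For a uniformly random target this has probability at most $\binom\kappa t/\binom Nt\le(\kappa/N)^t$. ∎

**Lemma 7** *Every revision of $\varphi$ that computes $f$ has cost at least $N(1+1/t-1/\kappa)$.*

**Proof** Let $\psi$ be such a revision. The empty instance is positive, so each of the $N$ initial facts has cost at least 1. Define the *excess* of a clause to be its cost, less 1 if it was initially a fact. The cost of $\psi$ is $N$ plus the sum of the excesses.

Let $\psi_j$ consist of the clauses whose bodies contain $a_j$ and no $a_{j'}$ with $j'\ne j$. These sets of clauses are disjoint, and all their members are edited. If $\psi_j$ has total excess 0, it consists of former facts $a_j\to w$, with $w$ ranging over some set $T\subseteq W$.

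In that case $|T|\ge\kappa$. Otherwise $T$ is contained in a positive instance $x$ of $f$. Then $x+a_j$ also satisfies $\psi$, although $f$ rejects it.

There are only $N$ former facts, so at most $N/\kappa$ of the $\psi_j$ have excess 0. The cost of $\psi$ is therefore at least $N+s-N/\kappa$. ∎

**Theorem 8** *Fix $0<\varepsilon<1$. For infinitely many $m$ there is an acyclic Horn formula with $m$ clauses and at most $m$ variables on which every revision algorithm with stretch $1+\varepsilon$ makes*
$$\Omega\big((m/\log m)^{\lceil1/\varepsilon\rceil-1}\big)$$
*queries in the worst case. This holds for depth-3 acyclic targets obtained by at most $m$ additions. The implied constant depends on $\varepsilon$.*

**Proof** Put $t=\lceil1/\varepsilon\rceil-1$, so that $1/t>\varepsilon$. Choose $\kappa$ with $1/t-1/\kappa>\varepsilon$. Every target has distance at most $N$, so by Lemma 7 the algorithm cannot propose $f$. By Lemmas 2 and 6 it makes at least $(N/\kappa)^t$ queries, and $N=\Theta(m/\log m)$. ∎

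## 5. Acyclic Horn Formulas of Arbitrary Depth

In both constructions, a set of variables that the decoy excludes can be extended to a model of the target. We will call such a set a *dead end*. We now show that dead ends are the only reason to spend extra edits. Each can be closed with one edit, and each that is hard to find accounts for many edits of the target.

### 5.1 Algorithm and Analysis

Call a revision *flat* if none of its bodies contains a variable of $H$. A flat revision has depth at most 1. The algorithm rests on the following statement, whose proof occupies most of this section.

**Proposition 9** *Let $e,t\ge0$ be integers. For every Boolean function $f$ there is a set $S$ of $O((e+1)m^3(2m+1)^t)$ instances with the following property. If an acyclic $e$-revision $g$ agrees with $f$ on $S$, then $f$ is computed by an acyclic revision $\eta$ of cost at most*
$$e+\left\lfloor\frac e{t+1}\right\rfloor$$
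*and of depth at most that of $g$.*

*If $g$ is flat, definite, or definite with unique heads, then $\eta$ has the same property and has cost at most $e$.*

We combine this with the halving algorithm (Littlestone, 1988), following the certificate method of Hegedüs (1995) and Hellerstein et al. (1996).

**Algorithm 1** REVISENEARBY$(\varphi,t)$

```
 1: for e = 0, 1, 2, ... do
 2:    V := all e-revisions of φ that lie in the class
 3:    while V is not empty do
 4:       f := the pointwise majority of V, ties broken arbitrarily
 5:       ask membership queries on the set S of Proposition 9
 6:       remove from V every formula contradicted by an answer
 7:       if all answers agreed with f and V is not empty then
 8:          construct η from any g in V
 9:          ask the equivalence query η; if it is correct, return η
10:          remove from V every formula contradicted by the counterexample
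11:       end if
12:    end while
13: end for
```

We turn to the proof of Proposition 9. From here until the end of that proof, "positive" and "negative" refer to $f$.

If $f$ violates (P1) or (P2), at most three instances witness this. If it satisfies (P2) but violates (P3) at $y\subsetneq x$, then $x\setminus y\subseteq H$, and at most $m+2$ instances witness the violation. In these cases we let $S$ be the witness, and no $g$ agrees with $f$ on $S$. So assume that $f$ satisfies (P1)–(P3).

A set $y$ is *consistent* if some positive instance contains it. There is then a least such instance, $\mathrm{cl}(y)$, and (P2) gives $\mathrm{cl}(y)\setminus y\subseteq H$. A set $x$ is *saturated* if $\mathrm{cl}(y)\subseteq x$ for every consistent $y\subseteq x$. We use the following immediate consequences freely.

- A set is positive if and only if it is consistent and saturated.
- An intersection of saturated sets is saturated.
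- Removing a variable outside $H$ from a saturated set leaves it saturated.
- A saturated set satisfies every clause that is implied by $f$ and has a consistent body.

A *key* is a minimal negative saturated set. Keys are inconsistent, and a saturated set is positive if and only if it contains no key. For $v\in H$, a set $x$ is *$v$-critical* if it is minimal subject to $x$ being negative and $x+v$ being positive. Keys and critical sets together are called *special*.

These notions are adapted from the theory of implications (see Wild, 2017). Keys play the role of the pseudo-closed sets of Guigues and Duquenne (1986). Critical sets correspond to the critical circuits of antimatroids (Korte et al., 1991); compare also Hammer and Kogan (1995). The next lemma uses the intersection argument of Angluin et al. (1992) and Arias et al. (2006).

**Lemma 10** *If there are more than $m$ special sets, then there are $O(m^2)$ instances on which no Horn formula with at most $m$ clauses agrees with $f$.*

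**Proof** Take $m+1$ special sets, their pairwise intersections, and $x+v$ for each chosen $v$-critical set $x$. Suppose a formula with at most $m$ clauses agrees with $f$ on these. A clause falsified by a chosen $v$-critical set then has head $v$.

Two chosen sets $x\ne x'$ falsify the same clause, and so $x\cap x'$ falsifies it as well. But $x\cap x'$ is positive in each of the three possible cases.

- If both are keys, it is a saturated proper subset of a key.
- If $x$ is $v$-critical and $x'$ is a key, then $v\notin x'$. So $x\cap x'=(x+v)\cap x'$, which is saturated and consistent.
- If both are critical, they are critical for the same $v$. Then $(x\cap x')+v$ is positive by (P1), and $x\cap x'$ is positive by the minimality of $x$.

This is a contradiction. ∎

We may thus assume that there are at most $m$ special sets.

**The set $S$.** Write $x^\circ=x\setminus H$. A *pattern* is a set $x^\circ$ with $x$ special. Patterns may be far too large to test one variable at a time, so we choose a small set $K\subseteq X_n\setminus H$ of variables to test. It contains:

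1. for each pattern $p$ and each $i\in[m]$, some $\min\{e+1,|p\setminus B_i|\}$ elements of $p\setminus B_i$;
2. one element of each nonempty set $p\setminus p'$, where $p$ is a pattern and $p'$ is a pattern or is empty.

Thus $|K|=O((e+1)m^2)$.

Let $\varphi'$ consist of the clauses of $\varphi$ that $f$ implies. For a key $P$, a set $G\subseteq H$, and a set $L$ of clauses of $\varphi'$, consider the saturated sets that contain $P\cup G$ and satisfy all clauses of $\varphi'$ outside $L$. If there are any, denote the least one by $Y(P,G,L)$.

The *test sets* are the special sets and the sets $Y(P,G,L)$ with $|G|+|L|\le t$. There are at most $m+m(2m+1)^t$ of them. The set $S$ consists of:

- each test set $x$, and $x-u$ for each $u\in H\cup K$;
- $x+v$ for each $v$-critical set $x$;
- for each clause of $\varphi$ outside $\varphi'$, one positive instance that falsifies it;
- $X_n$, and $P\cup H$ for each key $P$.

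This set has the size claimed. Let $g$ be an acyclic $e$-revision that agrees with $f$ on $S$.

**A first hypothesis.** Say that a body $C$ of $g$ *fits* a pattern $p$ if $p\cap K\subseteq C^\circ\subseteq p$. A body fits at most one pattern. Indeed, if it fits $p$ and $p'$, then $p\cap K\subseteq p'$, so $p\subseteq p'$ by the choice of $K$. The reverse inclusion follows in the same way.

The *completion* of a clause replaces its body $C$ by $C\cup p$ if $C$ fits $p$, and leaves the clause unchanged if $C$ fits no pattern. Form $\eta_1$ by completing all clauses of $g$ and then deleting those that $f$ does not imply.

**Lemma 11** *The formula $\eta_1$ is an acyclic $e$-revision, and its depth is at most that of $g$.*

**Proof** Suppose that the body $C$ of clause $i$ fits $p$. If $|p\setminus B_i|>e$, then $C$ contains $e+1$ variables outside $B_i$, which is impossible. So $p\setminus B_i\subseteq p\cap K\subseteq C$. Completion therefore only restores deleted variables. It raises no cost and changes no unedited clause.

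Every unedited clause of $g$ belongs to $\varphi'$, since otherwise a positive instance in $S$ would falsify it. So each clause that we delete already had cost at least 1 in $g$. The total cost does not increase.

Finally, completion adds only variables outside $H$, which have no incoming edges. It adds them only to nonempty bodies, since every nonempty pattern meets $K$. A new edge can thus occur only at the start of a path, where it can be replaced by an old edge with the same endpoint. This creates neither a cycle nor a longer path. ∎

Every positive instance satisfies $\eta_1$. We next identify negative instances that it rejects. Call a negative set $x$ *tight* if

- **(T1)** $x-u$ is positive for every $u\in x^\circ$, and
- **(T2)** every positive subset of $x$ is contained in a positive set of the form $x-u$.

**Lemma 12** *Let $x$ be a tight test set that is critical or saturated, and suppose that $x^\circ$ is a pattern. Then $x$ falsifies a clause of $g$. The completion of every such clause belongs to $\eta_1$ and is still falsified by $x$. If $x$ is $v$-critical, the head of the clause is $v$.*

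**Proof** Since $x\in S$ is negative, it falsifies a clause of $g$. Let $C\to h$ be any such clause.

For $u\in x^\circ\cap K$, the instance $x-u$ is positive and lies in $S$. It therefore satisfies the clause, which forces $u\in C$. So $C$ fits $x^\circ$, and the completed body is $C'=C\cup x^\circ\subseteq x$.

No positive subset of $x$ contains $C'$. Otherwise (T2) gives a positive set $x-u\supseteq C'$. Here $u\in H$, because $x^\circ\subseteq C'$. So $x-u$ is a positive instance in $S$ that falsifies $C\to h$, a contradiction.

It remains to show that $f$ implies $C'\to h$. Let $z$ be a positive instance containing $C'$. If $x$ is saturated, then $z\cap x$ is a positive subset of $x$ containing $C'$, so no such $z$ exists. If $x$ is $v$-critical, then $h=v$, because $x+v$ is a positive instance in $S$. The positive set $z\cap(x+v)$ contains $C'$, so it is not a subset of $x$. Hence $v\in z$. ∎

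**Lemma 13** *Every special set is tight, and every model of $\eta_1$ is saturated.*

**Proof** Let $x$ be $v$-critical. By minimality, $x-u$ is positive whenever $u\in x$ and $x+v-u$ is positive. So (T1) follows from (P2). For (T2), apply (P3) to a positive subset of $x$ and the positive set $x+v$. The resulting variable $u$ is not $v$, since $x$ is negative. Thus critical sets are tight.

Let $\eta_0$ consist of the clauses of $\eta_1$ with consistent bodies. We claim that its models are exactly the saturated sets. Saturated sets certainly satisfy it.

Conversely, let $z$ satisfy $\eta_0$, let $y\subseteq z$ be consistent, and put $Q=\mathrm{cl}(y)$. Suppose that $Q\not\subseteq z$. Both $Q\cap z$ and $Q$ satisfy $\eta_0$. By (P3) for $\eta_0$, so does $Q-v$ for some $v\in Q\setminus z$.

The set $Q-v$ contains $y$, so it is negative by the definition of $Q$. Hence $v\in H$, and $Q-v$ contains a $v$-critical set. By Lemma 12 that set falsifies a clause of $\eta_1$ with head $v$. The body of this clause lies in $Q$, so the clause belongs to $\eta_0$. But $Q-v$ falsifies it too. This contradiction proves the claim, and with it the second assertion of the lemma.

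Finally, let $P$ be a key. Its saturated proper subsets are positive, which gives (T1). For (T2), apply (P3) for $\eta_0$ to a positive subset of $P$ and $P$ itself. ∎

Call a key $P$ a *dead end* if some model of $\eta_1$ contains $P$ and no other key. The next lemma is the source of the tradeoff.

**Lemma 14** *There are at most $\lfloor e/(t+1)\rfloor$ dead ends. If $g$ is definite or flat, there are none.*

**Proof** For a dead end $P$, let $Y_P$ be the least model of $\eta_1$ that contains $P$. It is saturated and negative, and it contains no other key. By (P2) for $\eta_1$, we have $Y_P^\circ=P^\circ$.

*The set $Y_P$ is not a test set.* We check that it is tight. For $u\in P^\circ$, the set $Y_P-u$ is saturated and contains no key, so it is positive. Next let $y\subseteq Y_P$ be positive. By (P3) for $\eta_1$, there is a $u\in Y_P\setminus y$ such that $Y_P-u$ satisfies $\eta_1$. This set is saturated, and it does not contain $P$, by the minimality of $Y_P$. So it is positive. If $Y_P$ were a test set, Lemma 12 would now show that it falsifies $\eta_1$.

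*Each dead end involves more than $t$ clauses.* Define:

- $L_P$, the set of clauses of $\varphi'$ that $Y_P$ falsifies;
- $E_P$, the set of edited clauses of $\eta_1$ whose bodies are inconsistent subsets of $Y_P$;
- $G_P$, the set of heads of clauses in $E_P$.

Since $Y_P$ satisfies $\eta_1$, we have $G_P\subseteq H\cap Y_P$. So $Y=Y(P,G_P,L_P)$ exists and is contained in $Y_P$.

We show that $Y$ satisfies every clause of $\eta_1$ whose body it contains. If the body is consistent, this holds because $Y$ is saturated. If the body is inconsistent and the clause is edited, its head belongs to $G_P$. If the clause is unedited, it lies in $\varphi'$ and outside $L_P$. Thus $Y$ is a model of $\eta_1$ containing $P$, and so $Y=Y_P$. Since $Y_P$ is not a test set,
$$|E_P|+|L_P|\ge t+1.\tag{2}$$

*These clauses are paid for by edits.* For distinct dead ends $P$ and $P'$, the set $Y_P\cap Y_{P'}$ is saturated and contains no key, so it is positive. An inconsistent set therefore lies in at most one $Y_P$. The initial body of a clause in $L_P$ is inconsistent, because the clause is implied by $f$ and falsified by a saturated set. Hence each clause index occurs in at most one $L_P$ and at most one $E_P$.

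An index that occurs in either kind of set has cost at least 1 in $\eta_1$. Suppose that $i$ occurs in both $L_P$ and $E_{P'}$. Then $h_i\in Y_{P'}\setminus Y_P$, so $P\ne P'$. The old body is an inconsistent subset of $Y_P$, and the new body is an inconsistent subset of $Y_{P'}$. Neither can contain the other, so clause $i$ has cost at least 2. It follows that
$$\sum_P\big(|E_P|+|L_P|\big)\le e.$$
Together with (2), this proves the bound.

*The special cases.* If $g$ is definite, then $X_n$ is positive, since it lies in $S$. Every set is then consistent, and there are no keys.

If $g$ is flat and $P$ is a key, then the negative instance $P\cup H\in S$ falsifies a clause of $g$. That clause is headless and has its body in $P^\circ$, so $P$ falsifies it too. By Lemmas 12 and 13, its completion is a headless clause of $\eta_1$ with body inside $P$. Hence $P$ is not a dead end. ∎

**Proof of Proposition 9** By Lemmas 12 and 13, each dead end falsifies a clause of $\eta_1$. Choose one such clause for each dead end and delete its head. Call the result $\eta$.

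Deleting a head creates no cycle and does not increase the depth. So Lemmas 11 and 14 give the bounds on cost and depth. If $g$ is definite or flat, then $\eta=\eta_1$. This formula inherits each of the listed properties from $g$, because completion changes no head and adds no variable of $H$.

The chosen clauses have inconsistent bodies, since they are implied by $f$ and falsified by saturated sets. So every positive instance satisfies $\eta$.

Suppose that some negative instance satisfies $\eta$, and let $z$ be a minimal one. It also satisfies $\eta_1$, so it is saturated and contains a key $P$.

Suppose that $z$ contains a second key $P'$. Then $P\cap P'$ is positive and satisfies $\eta$. By (P3) for $\eta$, there is a $u\in z\setminus(P\cap P')$ such that $z-u$ satisfies $\eta$. This set still contains $P$ or $P'$, so it is negative, contrary to the minimality of $z$.

Therefore $P$ is the only key in $z$, which makes it a dead end. But then $\eta$ has a headless clause with body inside $P$, and $z$ falsifies that clause. Hence $\eta$ computes $f$. ∎

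**Theorem 15** *Let $\varphi$ be a Horn formula with $m$ clauses over $n$ variables. With no restriction on running time, the following bounds can be attained by revision algorithms whose hypotheses lie in the stated class.*

1. *For acyclic formulas of depth at most $k$, where $1\le k\le\infty$, and for $0<\varepsilon\le1$: stretch $1+\varepsilon$ with $O(d^3m^3(2m+1)^{\lceil1/\varepsilon\rceil-1}\log(mn))$ queries.*
2. *For the same classes: stretch 1 with $O(d^3m^3(2m+1)^d\log(mn))$ queries.*
3. *For flat formulas, for definite acyclic formulas, and for definite acyclic formulas with unique heads: stretch 1 with $O(d^3m^3\log(mn))$ queries.*

*The implied constants are absolute.*

**Proof** On every instance, at least half of $V$ agrees with its majority $f$. Consider an iteration of the **while** loop that does not return. Either it empties $V$, or it obtains an instance on which the target differs from $f$, from a membership query or from a counterexample to $\eta$. In both cases $V$ loses at least half its members.

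There are at most $(m(n+2)+1)^e$ revisions of cost at most $e$. Stage $e$ therefore has $O((e+1)\log(mn))$ iterations, each making $|S|+1$ queries. A formula for the target is never removed, so the algorithm returns by stage $d$. The total number of queries is $O(d^3m^3(2m+1)^t\log(mn))$.

For part 1, take $t=\lceil1/\varepsilon\rceil-1$. For part 2, take $t=e$ in stage $e$. For part 3, take $t=0$. In each case Proposition 9 gives the stated stretch and keeps the hypotheses in the class. ∎

### 5.2 An Example

Return to a single block of Section 3, with its decoy $f$, and let $g$ be the block revised according to $\pi$. Every set is saturated, there are no critical sets, and the keys are the forbidden sets. For $P=\{a,b\}$, the gap $x_\pi$ equals $Y(P,\emptyset,L)$, where $L$ consists of the $r$ initial clauses that $g$ changed.

If $t\ge r$, the gap is a test set, and membership queries distinguish $g$ from $f$. If $t<r$, the gap goes unnoticed and $\{a,b\}$ is the only dead end. Deleting one head then gives a formula for $f$ of cost $2r+1$, which is optimal by Lemma 4.

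## 6. Definite Horn Formulas with Unique Heads

Algorithm 1 takes exponential time. We show that no polynomial-time algorithm achieves stretch close to 1 unless $\mathrm P=\mathrm{NP}$, even within the second class studied by Goldsmith and Sloan.

A *feedback arc set* of a directed graph is a set of arcs whose removal leaves no cycle. Approximating the minimum within a factor of 1.36 is NP-hard. This follows from the same bound for vertex cover (Dinur and Safra, 2005) and the reduction of Karp (1972), which preserves the optimum.

**Theorem 16** *Suppose that definite acyclic Horn formulas with unique heads have a polynomial-time revision algorithm with constant stretch $\alpha$. Then, for every fixed $\delta>0$, minimum feedback arc set has a polynomial-time $(\alpha+\delta)$-approximation. In particular, $\alpha<1.36$ implies $\mathrm P=\mathrm{NP}$.*

**Proof** Let $(U,A)$ be a directed graph without loops, and let $\tau\ge1$ be the size of its smallest feedback arc set. Put $M=\lceil\alpha|U|/\delta\rceil$. Use a variable $a$ and, for each $v\in U$, variables $v$ and $p_v$ and a set $Z_v$ of $M$ further variables.

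The initial formula has the clauses
$$\Big(\{a\}\cup\bigcup_{(u,v)\in A}Z_u\Big)\to v,\qquad\emptyset\to p_v,\qquad p_v\to z\qquad(v\in U,\ z\in Z_v).$$
The target has the clauses
$$a\to v,\qquad v\to p_v,\qquad p_v\to z\qquad(v\in U,\ z\in Z_v).$$
Both formulas are definite and acyclic, with unique heads. Both oracles can be simulated in polynomial time by forward chaining.

Take a smallest feedback arc set. For each of its arcs $(u,v)$, delete $Z_u$ from the body of the clause for $v$. Also add $v$ to the body of the clause for $p_v$, for every $v\in U$. The result is acyclic. Each of its clauses follows from the target, and it derives every $v$ from $a$ in topological order. So it computes the target, and $d\le|U|+M\tau$.

Let $\psi$ be the final hypothesis of the algorithm. The instance $X_n$ is positive, so $\psi$ has no headless clause. Forward chaining from $\{a\}$ must derive every variable, so each variable other than $a$ retains its single clause.

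The instance $Z_u+u$ is negative, and it becomes positive if we add $p_u$ or remove $u$. So $u$ lies in the body of the clause for $p_u$. Likewise, for $z\in Z_u$, the instance $Z_u-z+p_u$ shows that $p_u$ lies in the body of the clause for $z$. Forward chaining from $\{a\}$ therefore derives $u$ before any member of $Z_u$.

Let $A'$ consist of the arcs $(u,v)$ for which all of $Z_u$ has been deleted from the clause for $v$. For every other arc $(u,v)$, the variable $u$ is derived before $v$. Thus $A'$ is a feedback arc set. Since $M|A'|\le\alpha d$,
$$|A'|\le\alpha\tau+\alpha|U|/M\le(\alpha+\delta)\tau.\qquad∎$$

A recent preprint (OpenAI, 2026) states that directed feedback vertex set is NP-hard to approximate within any constant. The vertex and arc problems are equivalent for approximation (Even et al., 1998), so that result would extend the last sentence of Theorem 16 to every constant $\alpha$.

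## 7. Conclusions and Open Questions

Depth places no superpolynomial limit on the number of queries needed to revise acyclic Horn formulas, provided the hypotheses may use a constant fraction more edits than the target. Without that allowance, or with one-sided hypotheses, efficient revision fails at depth 2.

Several questions remain. At depth 2, our bounds put the exponent of $m$ between $1/(2\varepsilon)-O(1)$ and $1/\varepsilon+O(1)$. Which end is correct? Can flat formulas be revised with stretch 1 in polynomial time? The reduction in Theorem 16 relies on the freedom to choose a topological order, so does stretch $1+\varepsilon$ become attainable in polynomial time when that order is prescribed? Finally, does Theorem 15 survive when edits may introduce new heads?
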